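# How Much Is a Labeled Graph Worth in Node Prediction?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Covering-number bounds for node prediction with message-passing neural networks (MPNNs) lose a factor $D$ in sample size when $D$ training nodes come from the same graph. They thus value a fully labeled graph no higher than a single node. For uniformly sampled nodes, such a loss requires many nodes of a graph to share their unrolling tree. We therefore ask how often an unrolling can occur in one graph, for graphs of maximum degree $q$ with finitely many features. Let $K$ be the number of depth-$L$ unrollings. We show that all but $K^{1-c}$ of them together cover only an $O(1/\log K)$ fraction of any graph. We also count the unrollings that can reach any given frequency. Two consequences follow. First, we obtain the minimax rate of node prediction, for every $D$, once there are $K^{1-c}$ training graphs. Second, for $D=e^{o(L)}$, dependence stops mattering after $\exp(\lfloor q^2/4\rfloor^{L/2+o(L)})$ graphs, and this threshold is sharp. Labels within a graph may be arbitrarily correlated.

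## 1 Introduction

Many learning tasks on molecules, meshes, and networks ask for one prediction per node. The standard models are *message-passing neural networks* (MPNNs) (Gilmer et al., 2017). Their training sets usually contain many labeled nodes from each graph, so the samples are not independent.

Vasileiou, Stoll, and Morris (2025) bound the generalization error in this situation by $O(\sqrt{KD/N})$. Here $N$ is the number of labeled nodes, $D$ is the number taken from one graph, and $K$ is a covering number of their *unrolling distance*. Since $N/D$ is the number of graphs, the bound gives no credit for a second label in a graph.

This is unavoidable if an adversary picks the nodes, since it can pick one node $D$ times. If nodes are sampled uniformly, however, the graph itself has to supply the repetitions. Nearby unrolling trees overlap, so it is unclear which of them can be repeated. This leads to our question: *how often can an unrolling occur in one graph?* Appendix A discusses related work.

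**Present work** We answer this question for graphs of maximum degree $q\ge3$ with finitely many features, where $\log K=\Theta((q-1)^L)$ at depth $L$. Specifically,

1. we show that almost all unrollings are jointly rare in every graph (Theorem 2), and we count those that can cover more than a $1/D$ fraction of a graph (Theorem 3).
2. We prove that the factor $D$ is paid only on these frequent unrollings, for every data distribution (Theorem 5). The resulting thresholds are sharp (Theorem 6).
3. We show that the minimax excess risk with $m\ge K^{1-c}$ training graphs has the exact order
$$
\frac1{\log K}\,\min\Bigl\{1,\sqrt{\frac Km\Bigl(1+\frac{\log K}{D}\Bigr)}\Bigr\}
$$
(Theorem 7). Hence constant accuracy needs polynomially fewer samples than the covering number or the VC dimension suggests.

*Overall, at these sample sizes a fully labeled graph is worth $\Theta(\log K)$ independent nodes in the worst case, which is the size of one receptive field.*

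## 2 Background

Fix $q\ge3$ and $s\ge2$. All graphs are finite and simple, have degrees at most $q$, and carry one of $s$ one-hot features at each node. We write
$$
b=q-1,\qquad B=b^L .
$$
The letters $c$ and $C$ denote positive constants that depend only on $q$ and $s$ and may change between occurrences. We assume that $L$ exceeds such a constant.

### 2.1 Message-passing neural networks

The depth-$L$ *unrolling* of a node $v$ is the featured tree of all walks of length at most $L$ from $v$. It carries the same information as the tree of non-backtracking walks of length at most $L$ (Appendix B). We call the isomorphism class of the latter the *type* of $v$. The types are exactly the featured rooted trees of height at most $L$ and maximum degree at most $q$. Their number $K$ satisfies $\log K=\Theta(B)$.

The output of an $L$-layer MPNN at $v$ depends only on the type of $v$. Conversely, every map from types to $\{0,1\}$ is computed by a sum-aggregation MPNN followed by a feed-forward classifier (Morris et al., 2019, 2023). So $K$ is the VC dimension of these classifiers. It is also the covering number of the unrolling distance at any radius below $1$.

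### 2.2 Inductive learning

Let $P$ be any distribution on pairs $(G,y)$ with $y\colon V(G)\to\{0,1\}$. We draw $m$ pairs independently. In each, we reveal the labels of $D$ independent uniformly random nodes, so $N=mD$. We also allow $D=\infty$, meaning that all labels are revealed and each graph has total weight $1/m$. The test point is a uniformly random node of a fresh graph.

**Generalization error** Let $\mu$ be the joint law of the type and label of the test point, and let $\hat\mu$ be its empirical counterpart. Write $\mu_\tau$ for the probability of type $\tau$. We study
$$
\operatorname{gap}_P(m,D)=\tfrac12\,\mathbb E\|\hat\mu-\mu\|_1 .
$$
This bounds the expected generalization error of every algorithm that outputs an $L$-layer MPNN, for every loss with values in $[0,1]$. By McDiarmid's inequality, our upper bounds on it also hold with probability $1-\delta$ after adding $\sqrt{\log(1/\delta)/(2m)}$. In this notation, the bound of Vasileiou et al. (2025) is $O(\sqrt{K/m})$.

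**Minimax risk** The *excess risk* of a learner is its expected classification error minus that of the best $L$-layer MPNN. Let $\operatorname{Risk}(m,D)$ be the infimum over learners of the supremum over $P$ of the excess risk. Learners may output arbitrary predictors.

## 3 Unrolling frequencies

**Definition 1** (Maximal frequency). Let $f_G(\tau)$ be the fraction of nodes of $G$ that have type $\tau$. We set
$$
\varphi(\tau)=\sup_G f_G(\tau),\qquad F(D)=|\{\tau:\varphi(\tau)>1/D\}| .
$$

Cycles give a useful comparison. There, types are words up to reversal. A de Bruijn cycle uses all of them about equally often. A frequent word must be periodic, so the number of frequent words does not grow with $L$. Both facts fail for $q\ge3$.

### 3.1 Rare unrollings

Every type is itself a graph with at most $qB$ nodes, so $\varphi(\tau)\ge c/\log K$. Almost all types cannot do better, even collectively.

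**Theorem 2** (Almost all types are jointly rare). There is a set $\mathcal E$ of at most $K^{1-c}$ types such that every graph $G$ satisfies
$$
\sum_{\tau\notin\mathcal E}f_G(\tau)\le\frac{C}{\log K}.
$$

The reason is that a typical type is slightly thinner at its last level than above it. From many of its deep nodes, one can therefore find the way back to the root by comparing walk counts. Two roots cannot share such a node.

### 3.2 Frequent unrollings

Define
$$
\lambda_\theta=\max_{a\in\{1,\dots,q-1\}}a^\theta(q-a)^{1-\theta},\qquad
\Lambda(D)=\min_{0\le\theta\le1/2}D^\theta\lambda_\theta^L .
$$
The function $\log\lambda_\theta$ is convex and symmetric about $1/2$. So the smallest value of $\lambda_\theta$ is
$$
\lambda=\lambda_{1/2}=\sqrt{\lfloor q^2/4\rfloor}<q-1 .
$$

**Theorem 3** (Counting frequent types).

(a) For all $D\ge3$,
$$
L^{-C}\Lambda(D)\le\log F(D)\le CL\,\Lambda(D).
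$$
In particular, $\log F(D)=\lambda^{L+o(L)}$ for $3\le D\le e^{o(L)}$.

(b) For $C\le D\le B/L$,
$$
cD\log D\le\log F(D)\le CB\,(DL/B)^{1/q}.
$$
In particular, $F(D)=K^{o(1)}$ if and only if $D=o(\log K/\log\log K)$.

For example, graphs of maximum degree $4$ have $\exp(\Theta(3^L))$ types. Of these, $\exp(2^{L+o(L)})$ can cover more than a third of a graph.

## 4 Generalization under dependency

Frequencies enter generalization through the following estimate.

**Lemma 4.** For all $P$, $m$, and $D\le\infty$,
$$
\operatorname{gap}_P(m,D)\le\sum_\tau\min\Bigl\{\mu_\tau,\sqrt{\frac{\mu_\tau(\varphi(\tau)+1/D)}{2m}}\Bigr\}.
$$

We compare this with the rate for $N$ independent nodes,
$$
I_P(N)=\sum_\tau\min\bigl\{\mu_\tau,\sqrt{\mu_\tau/N}\bigr\}\le\sqrt{K/N}.
$$
Lemma 4 gives $\operatorname{gap}_P(N,1)\le I_P(N)$. Conversely, $I_P(N)\le C(\operatorname{gap}_P(N,1)+N^{-1/2})$ (Berend and Kontorovich, 2013).

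**Theorem 5** (The cost of dependence). For all $P$, $m$, and finite $D$, with $N=mD$,
$$
\operatorname{gap}_P(m,D)\le I_P(N)+\sqrt{\frac{F(D)\,D}{N}} .
$$

The second term equals $\sqrt{F(D)/m}$. Up to this term, the $mD$ labels are as good as independent ones. By Theorem 3, the term is small after $K^{o(1)}$ graphs if $D=o(B/L)$, and after $\exp(\lambda^{L+o(L)})$ graphs if $D=e^{o(L)}$.

We now show that neither threshold is an artifact of the proof. Call a distribution on graphs *$m$-hard* if, with probability at least $1/6$, the type of the test node occurs nowhere in $m$ training graphs. Then $\operatorname{gap}_P(m,D)\ge1/6$ for every labeling and every $D$. Moreover, every learner has expected error at least $1/12$ for some target computed by an MPNN. To see this, give the types independent fair labels.

**Theorem 6** (Sharpness).

(a) For $D=e^{o(L)}$, there is an $m$-hard distribution with $\log m\ge\lambda^{L-o(L)}$ and $I_P(mD)\le6/\sqrt D$.

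(b) For every even $n$ with $C\le n\le cB/L$, there is an $m$-hard distribution on $n$-node graphs with $\log m\ge cn\log n$ and $I_P(mD)\le\sqrt{2n/D}$ for all $D$.

In both cases, for large $D$, learning succeeds from $mD$ independent nodes and fails from $m$ fully labeled graphs. In (b), taking $n$ of order $B/L$ gives $m\ge K^c$.

## 5 The minimax rate of node prediction

Set
$$
r(m,D)=\frac1{\log K}\,\min\Bigl\{1,\sqrt{\frac Km\Bigl(1+\frac{\log K}{D}\Bigr)}\Bigr\}.
$$

**Theorem 7** (Minimax rate). For all $P$, $m$, and $D\le\infty$,
$$
\operatorname{gap}_P(m,D)\le\sqrt{K^{1-c}/m}+C\,r(m,D).
$$
For $m\ge K^{1-c}$,
$$
c\,r(m,D)\le\operatorname{Risk}(m,D)\le C\,r(m,D),
$$
and empirical risk minimization attains the upper bound. For $m\le K^c$, we have $\operatorname{Risk}(m,D)\ge1/12$.

The worst-case learning curve therefore has a long plateau. The risk falls to order $1/\log K$ by $m=K^{1-c}$ and stays there until $m$ reaches $K(1+\log K/D)$. Only then does it decay as $m^{-1/2}$.

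For $D\le\log K$, the order of the rate depends only on the total number $N$ of labels. For $D\ge\log K$, it depends only on the number of graphs. The bound $\sqrt{K/m}$ is then too large by a factor of at least order $\log K$, and by exactly that order when $m\ge K$.

## 6 Limitations and looking ahead

Our results are asymptotic in the depth, and the constants in Theorem 2 are poor. They concern MPNNs of unrestricted size, so smaller classes may generalize much faster. We do not determine the minimax risk between $K^c$ and $K^{1-c}$ graphs, and we report no experiments.

For bounded real features and losses that are Lipschitz in the unrolling distance, the upper bounds apply after rounding features to a finite net. This adds a rounding error, and the constants then depend on the net.

*Looking ahead,* it would be interesting to find the exponent $\gamma$ for which constant accuracy needs $K^{\gamma+o(1)}$ graphs, if it exists. The frequencies of link types under labeling-based architectures also remain open.

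## 7 Conclusion

We studied how often an unrolling can occur in a graph. Almost all unrollings are jointly rare, and the frequent ones grow with depth at a strictly smaller doubly exponential rate. These facts give the minimax rate of node prediction at large sample sizes, together with sharp thresholds for the cost of dependence. *Overall, the overlap between neighborhoods that makes nodes dependent also limits how much this dependence can hurt.*

## References

- D. Aldous and R. Lyons. Processes on unimodular random networks. *Electron. J. Probab.*, 2007.
- D. Angluin. Local and global properties in networks of processors. *STOC*, 1980.
- I. Benjamini and E. Tzalik. On the number of shortest paths in graphs. Preprint, 2023.
- D. Berend and A. Kontorovich. A sharp estimate of the binomial mean absolute deviation with applications. *Statist. Probab. Lett.*, 2013.
- B. Bollobás. *Random Graphs*. Cambridge University Press, 2nd edition, 2001.
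- J. Chen, C. Donnat, O. Klopp, and J. Schmidt-Hieber. Semi-supervised learning on graphs using graph neural networks. arXiv:2602.17115, 2026.
- X. Dai, Y. Li, B. Lin, and Y. Zhai. Can graph neural networks learn colorful $k$-path? arXiv:2612.05095, 2026.
- J. Gilmer et al. Neural message passing for quantum chemistry. *ICML*, 2017.
- R. van der Hofstad, G. Hooghiemstra, and P. Van Mieghem. Distances in random graphs with finite variance degrees. *Random Structures Algorithms*, 2005.
- S. Janson. Large deviations for sums of partly dependent random variables. *Random Structures Algorithms*, 2004.
- K. Kawaguchi, Z. Deng, K. Luh, and J. Huang. Robustness implies generalization via data-dependent generalization bounds. *ICML*, 2022.
- N. Keriven and Y. Viegas. A theory of inductive node-level generalization from a single large graph. arXiv:2611.30937, 2026.
- L. Kish. *Survey Sampling*. Wiley, 1965.
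- A. Krebs and O. Verbitsky. Universal covers, color refinement, and two-variable counting logic: Lower bounds for the depth. *LICS*, 2015.
- C. Morris et al. Weisfeiler and Leman go neural: Higher-order graph neural networks. *AAAI*, 2019.
- C. Morris, F. Geerts, J. Tönshoff, and M. Grohe. WL meet VC. *ICML*, 2023.
- E. Mossel and N. Ross. Shotgun assembly of labeled graphs. *IEEE Trans. Netw. Sci. Eng.*, 2019.
- M. Park et al. Transductive generalization for GNNs via optimal transport. arXiv:2603.09257, 2026.
- N. Usunier, M.-R. Amini, and P. Gallinari. Generalization error bounds for classifiers trained with interdependent data. *NeurIPS*, 2005.
- A. Vasileiou, B. Finkelshtein, F. Geerts, R. Levie, and C. Morris. Covered forest: Fine-grained generalization analysis of graph neural networks. arXiv:2412.07106, 2024.
- A. Vasileiou, T. Stoll, and C. Morris. Understanding generalization in node and link prediction. arXiv:2507.00927, 2025.
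- H. Xu and S. Mannor. Robustness and generalization. *Machine Learning*, 2012.
- J. Ziv and A. Lempel. A universal algorithm for sequential data compression. *IEEE Trans. Inform. Theory*, 1977.

## A Related works

**Generalization of MPNNs** The closest work is Vasileiou et al. (2025). It combines the robustness framework of Xu and Mannor (2012), the distances of Vasileiou et al. (2024), and the inequality of Janson (2004). Morris et al. (2023) identify the VC dimension of MPNNs with a count of Weisfeiler–Leman classes. Dai et al. (2026) give bounds in the number of types for independent examples.

Lower bounds of order $K$ in this line of work rely on choosing the root of each example freely. Theorem 7 shows that, at constant accuracy, they fail for uniformly sampled nodes. Keriven and Viegas (2026), Chen et al. (2026), and Park et al. (2026) study the different problem of learning on a single graph.

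**Dependent samples** Chromatic-number penalties in learning go back to Usunier et al. (2005). For independent samples, Kawaguchi et al. (2022) replace the number of cells by the number of occupied cells. Lemma 4 rests on the usual variance decomposition for cluster sampling (Kish, 1965). Our contribution is the control of the frequencies that enter it.

**Combinatorial ideas** That a uniformly random root constrains the law of its neighborhood is the principle of unimodularity (Aldous and Lyons, 2007). The constant $\lambda$ appears in the bound of Benjamini and Tzalik (2023) on the number of shortest paths between two nodes, and Lemma 9 is an $\ell_p$ version for sets. Lemma 10 uses self-referencing pointers in the manner of Ziv and Lempel (1977). Lemma 11 uses butterfly networks. Reconstructing a graph from distinctive local neighborhoods, as in the proof of Theorem 6(b), is the idea behind shotgun assembly (Mossel and Ross, 2019).

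## B Extended background

**Unrollings and non-backtracking trees** Their equivalence is classical (Angluin, 1980; Krebs and Verbitsky, 2015), and we recall the argument. Let $U_h(v)$ be the non-backtracking tree of depth $h$ at $v$. The depth-$h$ unrolling of $v$ is that of the root of $U_h(v)$.

For the converse, let $U_h(v\to w)$ be $U_h(w)$ without the branch through the neighbor $v$. Then $U_h(v)$ consists of a root and the branches $U_{h-1}(v\to w)$. Also, $U_h(v\to w)$ is $U_h(w)$ with one copy of $U_{h-1}(w\to v)$ removed. By induction on $h$, the depth-$h$ unrolling of $v$ determines $U_h(v)$, and those of $v$ and $w$ together determine $U_h(v\to w)$.

We often use the following fact. If a node of $U_L(v)$ has depth at most $L-t$ and represents a walk ending in $w$, then its ball of radius $t$ is $U_t(w)$.

**Lemma 8.** Let $T$ be a rooted tree of height $L$ with $\ell$ leaves, in which every node of depth $j-1$ has $d_j\in\{1,\dots,q\}$ children. Up to automorphisms of $T$, its leaves have at least $2^{\ell/q^{2q}}$ two-colorings.

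*Proof.* Let $t_j$ be the number of classes for a subtree rooted at depth $j$. Then $t_L=2$ and $t_{j-1}=\binom{t_j+d_j-1}{d_j}$. If fewer than $2q$ levels have $d_j\ge2$, then $\ell\le q^{2q}$ and the claim is trivial.

Otherwise, each such level increases $t$ by at least one, so $t\ge2q$ after the lowest $2q$ of them. Since $d!\le q^{d-1}$ for $d\le q$, we also have $t_{j-1}/q\ge(t_j/q)^{d_j}$. Iterating this over the remaining levels proves the claim. ∎

The full tree of height $L$ and degree $q$ has at most $qB$ nodes and at least $B$ leaves. Hence $2^{cB}\le K\le(s+1)^{qB}$.

## C Missing proofs from Section 3

### C.1 Proof of Theorem 2

**Typical branches** Let $\mathcal B_h$ consist of the empty tree and the isomorphism classes of featured rooted trees of height at most $h$ with at most $b$ children per node. Its size $n_h$ satisfies
$$
n_0=s+1,\qquad n_h=1+s\binom{n_{h-1}+b-1}{b}\ge2n_{h-1}.
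$$
For $\beta\in\mathcal B_h$ and $i\in\{0,1\}$ with $i\le h$, let $\rho_i(\beta)$ be the number of nodes at depth $h-i$, divided by $b^{h-i}$.

Let $\beta$ be uniform in $\mathcal B_h$. Given that it is nonempty, its $b$ sub-branches form a uniform multiset from $\mathcal B_{h-1}$. List them in random order. By symmetry, each is uniform in $\mathcal B_{h-1}$. For $h>i$, the value $\rho_i(\beta)$ is the average of their values. Hence
$$
\mathbb E\rho_i=\prod_{j=i}^h\Bigl(1-\frac1{n_j}\Bigr)\longrightarrow\pi_i\quad(h\to\infty),\qquad 0<\pi_0=\frac{s}{s+1}\pi_1 .
$$

The list is within total variation distance $o(1)$ of an independent one. Indeed, in both models repetitions have probability $o(1)$, and the models agree conditionally on no repetition. So the variance $v_h$ of $\rho_i$ satisfies $v_h\le v_{h-1}/b+o(1)$, and $v_h\to0$.

Put $\eta=(\pi_1-\pi_0)/6$, so that $\eta<\pi_0$. Call $\beta$ *good* if $|\rho_i(\beta)-\pi_i|\le\eta$ for $i=0,1$, and *bad* otherwise. A good branch has height exactly $h$. The fraction $p_h$ of bad branches tends to $0$. Fix a constant $h$ such that
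$$
b^{-h}\le\eta,\qquad 2(s+1)\,q!\;p_h^{\eta/(2q)}\le e^{-1}.
$$

**The exceptional set** Place a type inside the full tree of height $L$ and degree $q$. Call the $S=qb^{L-h-1}$ positions at depth $L-h$ *slots*. Each slot holds an element of $\mathcal B_h$, and at most $S$ positions lie above the slots. Let $\mathcal E$ be the set of types with more than $\eta S/(2q)$ bad slots.

Choosing the upper part, the set of bad slots, and the contents of the slots gives
$$
|\mathcal E|\le(s+1)^S\,2^S\,n_h^S\,p_h^{\eta S/(2q)} .
$$
On the other hand, fill the upper part with one fixed feature and fill the slots arbitrarily. Each type arises at most $(q!)^S$ times, so $K\ge n_h^S/(q!)^S$. Therefore $|\mathcal E|\le e^{-S}K\le K^{1-c}$.

**Finding the root** Let $\tau\notin\mathcal E$. Call a position *heavy* if more than a fraction $\eta/q$ of the slots in its subtree are bad. The highest heavy positions have disjoint subtrees, which together contain at most $S/2$ slots. Call the other slots *clean*. A clean slot is good, so the path to it is present in $\tau$.

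Consider any child position of a proper ancestor of a clean slot. At most a fraction $\eta$ of the slots in its subtree are bad. In this subtree, the fraction of occupied positions is therefore at most $\pi_0+2\eta$ at depth $L$, and at least $\pi_1-2\eta$ at depth $L-1$. The lower bound also holds at all smaller depths, because the parent of an occupied position is occupied.

Now let $z$ be a proper ancestor of a clean slot, at depth $L-t$ with $h<t<L$. We count the non-backtracking walks of length $t$ from $z$ according to their first step. Through any one child, there are at most $(\pi_0+2\eta)b^{t-1}$.

Through the parent, consider the walks that go up $i$ steps and then down $t-i$ steps, for $1\le i\le\min\{t-1,L-t\}$. They end at depth $L-2i$. In the full tree there are $(b-1)b^{t-i-1}$ of them, or $b^{t-i}$ if they turn at the root. These numbers sum to at least $(1-b^{-h})b^{t-1}$. So in $\tau$ there are at least
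$$
(\pi_1-2\eta)(1-b^{-h})\,b^{t-1}\ge(\pi_1-3\eta)\,b^{t-1}>(\pi_0+2\eta)\,b^{t-1}.
$$
The parent is thus the unique first step with the largest count.

**Counting** Let $X$ be the set of nodes of $G$ whose type is not in $\mathcal E$. For each $x\in X$, the parents of clean slots give at least $S/(2b)$ walks of length $L-h-1$ from $x$.

Each of these walks, including its starting node, is determined by its endpoint. Indeed, for $t=h+1,\dots,L-1$ in turn, move to the neighbor through which the most non-backtracking walks of length $t$ leave the current node. This rule depends only on $G$, and it retraces the walk. Hence $|X|\,S/(2b)\le|V(G)|$. Since $S\ge c\log K$, the theorem follows. ∎

### C.2 Upper bounds in Theorem 3

Given a nonempty set $X\subseteq V(G)$, call a walk $v_0,\dots,v_i$ *escaping* if each $v_j$ has distance exactly $j$ from $X$.

**Lemma 9.** Suppose $|V(G)|\le D|X|$. For $i\ge1$ and $0\le\theta\le1/2$, there are at most $q|X|D^\theta\lambda_\theta^{i-1}$ escaping walks of length $i$.

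*Proof.* Let $E_i$ be the set of edges between distances $i-1$ and $i$. Let $g_i(e)$ count the escaping walks that end with $e\in E_i$, so that $g_1\equiv1$. Put $p=1/(1-\theta)$.

A node at distance $i$ with $a$ edges in $E_i$ has at most $q-a$ edges in $E_{i+1}$. On each of the latter, $g_{i+1}$ is the sum of $g_i$ over the former. By Hölder's inequality, passing through this node multiplies the sum of $p$-th powers by at most $(q-a)a^{p-1}\le\lambda_\theta^p$. So $\|g_{i+1}\|_p\le\lambda_\theta\|g_i\|_p$, and
$$
\|g_i\|_1\le|E_i|^\theta\|g_i\|_p\le(qD|X|)^\theta\,\lambda_\theta^{i-1}\,(q|X|)^{1-\theta}.\qquad∎
$$

Set $R=L-\lfloor\log_bL\rfloor$.

**Lemma 10.** Let $X$ be the set of nodes of type $\tau$ in $G$. Suppose some $x\in X$ starts at most $A$ escaping walks of length at most $R$. Then $\tau$ can be recovered from a string of $CLA$ bits, by a decoder that does not depend on $G$.

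*Proof.* Let $T=U_L(x)$, and let $T_0$ be the subtree of escaping walks of length at most $R$. An *exit* is a node $e\notin T_0$ of depth at most $R$ whose parent lies in $T_0$. Every node of $T$ lies in $T_0$, below a depth-$R$ node of $T_0$, or in the subtree $T_e$ of a unique exit.

Let an exit $e$ have depth $i+1$ and end in $w\in V(G)$. Then $w$ is within distance $i$ of some $x'\in X$. Since $U_L(x')\cong T$, the tree $T$ has a node $p_e$ of depth at most $i$ whose ball of radius $L-i$ is $U_{L-i}(w)$. Let $p'_e$ be the neighbor of $p_e$ that corresponds to the predecessor of $w$ on the walk $e$.

We obtain a map $\psi_e$ from $T_e$ and the parent of $e$ into $T$. It sends $e$ to $p_e$ and the parent of $e$ to $p'_e$, and it preserves features. For each $u\in T_e$ of depth less than $L$, it maps the neighbors of $u$ bijectively onto those of $\psi_e(u)$. Moreover,
$$
\operatorname{depth}\psi_e(u)<\operatorname{depth}u\qquad\text{for all }u\in T_e. \tag{1}
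$$

We now order the children of all nodes of $T$, in order of increasing depth. Outside the trees $T_e$, the order is arbitrary. For $u\in T_e$, order the children as their images appear among the neighbors of $\psi_e(u)$, where the parent comes first. By (1), this is well defined. Every node now has an address of $O(L)$ bits.

The code lists the ordered featured tree outside the trees $T_e$, marks the exits, and gives the addresses of $p_e$ and $p'_e$ for each exit. Each node of $T_0$ has at most $q$ exits as children. Each depth-$R$ node has $O(b^{L-R})=O(L)$ descendants. So the code has $O(LA)$ bits.

The decoder recovers features and degrees in order of increasing depth. For $u\in T_e$, it knows the addresses of the images of $u$ and of its parent. By (1), it already knows the feature and degree of $\psi_e(u)$. This gives the feature of $u$ and, if $u$ has depth less than $L$, its children and the addresses of their images. ∎

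Suppose $\varphi(\tau)>1/D$, and choose $G$ with $f_G(\tau)>1/D$. Note that $\lambda_\theta\ge\sqrt2$. By Lemma 9 and averaging over $X$, Lemma 10 applies with $A\le CD^\theta\lambda_\theta^R$. Therefore
$$
\log F(D)\le CL\,D^\theta\lambda_\theta^R\qquad(0\le\theta\le1/2).
$$
This gives the upper bound in (a).

For (b), take $\theta=1/q$. The function $a^\theta(q-a)^{1-\theta}$ is then maximal at $a=1$, so $\lambda_\theta=b^{1-1/q}$. Since $b^R\le bB/L$, we get $\log F(D)\le CB(DL/B)^{1/q}$. ∎

### C.3 Lower bounds in Theorem 3

**Lemma 11.** There is a constant $C_0\ge1$ with the following property. For $1\le k\le L-2$ and $A\ge1$, there are at least $\exp(cq^{-k}\Lambda(A))$ graphs, each partitioned into levels $V_0,\dots,V_L$, such that:

1. For $i\le k$, all nodes of $V_i$ have the same type, and $|V_i|=2^{-i}|V_0|$.
2. The levels $V_i$ with $i>k$ contain at most $C_0AL2^{-k}|V_0|$ nodes in total.
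3. $V_0$ is the set of nodes of degree one, and its type differs from graph to graph.

*Proof.* Consider the linear program in variables $x_1,\dots,x_{q-1}\ge0$ that maximizes $\sum_ax_a\log(q-a)$ subject to
$$
\sum_ax_a=L-k-1,\qquad\sum_ax_a\log\frac{q-a}{a}\le\log A .
$$
By duality, its value is $\min_{\theta\ge0}\bigl(\theta\log A+(L-k-1)\log\lambda_\theta\bigr)$. The minimum is attained in $[0,1/2]$, because $\lambda_\theta$ is nondecreasing for $\theta\ge1/2$.

Round an optimal solution to integers with the same sum. This gives $a_{k+1}\ge\dots\ge a_{L-1}$ in $\{1,\dots,q-1\}$ with
$$
\prod_{k<j<L}\frac{q-a_j}{a_j}\le C_0A,\qquad\prod_{k<j<L}(q-a_j)\ge cq^{-k}\Lambda(A). \tag{2}
$$
Set $a_1=\dots=a_k=2$ and $a_L=q$. Set $d_1=\dots=d_{k+1}=1$, and $d_{j+1}=q-a_j$ for $k<j<L$.

Writing $[a]=\{1,\dots,a\}$, let the levels be disjoint copies of
$$
V_i=[d_1]\times\dots\times[d_i]\times[a_{i+1}]\times\dots\times[a_L].
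$$
Join a word of $V_{i-1}$ to a word of $V_i$ if they agree outside position $i$. The degree is $1$ on $V_0$, it is $3$ on $V_1,\dots,V_k$, and it is $q$ elsewhere.

We have $|V_i|/|V_{i-1}|=d_i/a_i$, which gives the sizes in item 1. For $i>k$,
$$
\frac{|V_i|}{|V_0|}=\frac{2^{-k}}{a_i}\prod_{k<j<i}\frac{q-a_j}{a_j}\le2^{-k}C_0A .
$$
The inequality holds because the factors are nondecreasing in $j$, so each partial product is at most the larger of $1$ and the full product. This proves item 2.

Name two of the features $0$ and $1$. Assign them arbitrarily on $V_L$, and use $0$ elsewhere. Permuting the letters of $[a_j]$ in position $j$, on all levels $i<j$, is an automorphism that fixes $V_L$ pointwise. These automorphisms act transitively on each $V_i$ with $i\le k$. This completes item 1.

The walks from a node of $V_0$ that increase the level at every step form a tree $T$ with branching numbers $d_1,\dots,d_L$. Its leaves correspond bijectively to $V_L$. No other walk of length at most $L$ reaches $V_L$.

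So the type of $V_0$ determines, up to isomorphism, the subtree of $T$ spanned by the root and the leaves with feature $1$. An isomorphism between two such subtrees extends to an automorphism of $T$. Inequivalent colorings of the leaves therefore give different types. Lemma 8 and (2) now give the required number of graphs satisfying item 3. ∎

Apply Lemma 11 with $A=D$ and $k=\lceil\log_2(4C_0L)\rceil$. For $D\ge3$, each graph has at most $(2+D/4)|V_0|<D|V_0|$ nodes. Hence $\log F(D)\ge L^{-C}\Lambda(D)$, which proves (a). The lower bound in (b) is proved at the end of Appendix D.

## D Missing proofs from Section 4

### D.1 Proofs of Lemma 4 and Theorem 5

Let $f_{\tau,y}$ be the fraction of nodes with type $\tau$ and label $y$ in one random training graph. Given the graph and its labels, the empirical frequency among the sampled nodes has second moment at most $f_{\tau,y}^2+f_{\tau,y}/D$. The $m$ graphs are independent and $f_{\tau,y}\le\varphi(\tau)$, so
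$$
\sum_{y\in\{0,1\}}\operatorname{Var}\hat\mu(\tau,y)\le\frac{\mu_\tau(\varphi(\tau)+1/D)}{m}.
$$
By Cauchy–Schwarz, $\frac12\sum_y\mathbb E|\hat\mu(\tau,y)-\mu(\tau,y)|$ is at most the square root in Lemma 4. By the triangle inequality, it is also at most $\mu_\tau$. Summing over $\tau$ proves Lemma 4.

For Theorem 5, the types with $\varphi(\tau)\le1/D$ contribute at most $I_P(mD)$. Each of the other $F(D)$ types contributes at most $\sqrt{\mu_\tau/m}$. By Cauchy–Schwarz, these terms sum to at most $\sqrt{F(D)/m}$. ∎

### D.2 Proof of Theorem 6(a)

Apply Lemma 11 with $A=1$ and $k=\lceil\log_2(C_0L\sqrt D)\rceil=o(L)$. Since $\Lambda(1)=\lambda^L$, we can pick $2m$ of the graphs with $\log m\ge\lambda^{L-o(L)}$. Let $P$ be uniform on them.

In each graph, $V_0$ contains at least a third of the nodes. With probability at least $1/2$, the test graph is not among the training graphs. In that case, by item 3, the type of its level $V_0$ occurs in none of them. So $P$ is $m$-hard.

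The levels beyond $k$ have total mass at most $1/\sqrt D$. The function $t\mapsto\min\{t,\sqrt{t/N}\}$ is subadditive, so
$$
I_P(mD)\le\frac1{\sqrt D}+2m\sum_{i\ge0}\sqrt{\frac{2^{-i}}{2m\cdot mD}}\le\frac6{\sqrt D}.\qquad∎
$$

### D.3 Proof of Theorem 6(b)

Let $G$ be a uniformly random $q$-regular graph on $[n]$, with independent fair features in $\{0,1\}$. Let $v$ be a uniformly random node. We use three known facts.

- There are at least $e^{-Cn}n^{qn/2}$ graphs on $[n]$ that are $q$-regular (Bollobás, 2001).
- The ball of radius $t$ around a given node contains a cycle with probability $O(b^{2t}/n)$. This follows by exploring the ball in the configuration model, which is simple with probability bounded below.
- For each $\varepsilon>0$ there is $C_\varepsilon$ such that, for large $n$, two random nodes are within distance $\log_bn+C_\varepsilon$ with probability at least $1-\varepsilon$. This is the tightness theorem of van der Hofstad et al. (2005) for the configuration model. It applies because, for $q\ge3$, that model is connected with high probability.

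**Local identifiers** Fix a constant $h$ with $(q!)^q/\sqrt h\le e^{-1}$, and put $j=h+\lceil\log_b(3\log n)\rceil$. Call the isomorphism class of $U_j(u)$ the *identifier* of $u$. Call $u$ *tree-like* if its ball of radius $3j$ is a tree.

Fix $G$, a tree-like node $u$, and a node $w$ at distance at least $h$ from $u$. We claim that their identifiers agree with probability at most $n^{-3}$ over the features.

Choose a branch at $u$ that does not lead to $w$; if $w$ is at distance more than $2j$, any branch will do. Its nodes at depths $j-h+1,\dots,j$ are at distance more than $j$ from $w$. They form $b^{j-h}$ disjoint trees with at least $h$ nodes each. Condition on all other features, which fixes $U_j(w)$.

There are at most $(q!)^{qb^{j-h}}$ ways to match $U_j(u)$ with $U_j(w)$ down to depth $j-h+1$. Each of them prescribes the number of ones in each of the small trees. A prescribed number occurs with probability at most $h^{-1/2}$, independently across the trees. So the identifiers agree with probability at most $\exp(-b^{j-h})\le n^{-3}$, as claimed.

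**A good event** Put $\delta=1/(8q)$ and $R=\lceil\log_bn+C_{\delta/4}\rceil$. The assumption $n\le cB/L$ ensures $R+j+1\le L$. Call the outcome *good* if:

1. all but $\delta n$ nodes are within distance $R$ of $v$;
2. all but $\delta n$ nodes are tree-like;
3. the identifier of each tree-like node belongs to at most $q^h$ nodes.

By Markov's inequality, the first condition fails with probability at most $1/4$, and the second with probability $o(1)$. By the claim, the third fails with probability at most $1/n$. So the outcome is good with probability at least $1/2$.

**No type is likely** Fix $\tau$. We count the graphs $G$ that occur in some good outcome in which $v$ has type $\tau$. Let $W$ be the set of tree-like nodes within distance $R$ of $v$. We specify:

- the set $W$, in at most $2^n$ ways;
- the neighbors of all nodes outside $W$, in at most $n^{2\delta qn}=n^{n/4}$ ways;
- for each $u\in W$, a node of $\tau$ of depth at most $R$ that represents a walk to $u$, in at most $(Cn)^n$ ways in total.

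Since $R+j+1\le L$, the last item reveals the identifiers of each $u\in W$ and of its neighbors. By condition 3, at most $(q^h+1)^{qn}$ choices remain for the edges inside $W$. So there are at most $e^{Cn}n^{5n/4}$ such graphs. Since $q\ge3$,
$$
\Pr[\text{the outcome is good and }v\text{ has type }\tau]\le e^{Cn}n^{-n/4}\le n^{-n/5}.
$$

**The distribution** Let $m=\lfloor n^{n/5}/(12n)\rfloor$, and draw a list of $2m$ independent featured graphs as above. Call a node *private* if its type occurs in no other graph of the list. The other graphs contain at most $2mn$ types. So a random node is private with probability at least $1/2-2mn\cdot n^{-n/5}\ge1/3$.

Fix a list in which at least a third of all nodes are private, and let $P$ be uniform on it. Each entry is missed by the training set with probability at least $1/2$, so $P$ is $m$-hard. At most $2mn$ types have positive mass, so $I_P(mD)\le\sqrt{2n/D}$. ∎

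**Lower bound in Theorem 3(b)** Given $C\le D\le B/L$, choose an even $n$ of order $D$ with $n\le\min\{D/288,cB/L\}$. For the distribution above, Theorem 5 gives $1/6\le1/12+\sqrt{F(D)/m}$. Hence $F(D)\ge m/144$, and $\log F(D)\ge cD\log D$. The final assertion of Theorem 3(b) follows because $F$ is nondecreasing and $B/L=\Theta(\log K/\log\log K)$. ∎

## E Missing proofs from Section 5

**Upper bounds** Let $\mathcal E$ be the set from Theorem 2, with $|\mathcal E|\le K^{1-c_1}$. In Lemma 4, the types in $\mathcal E$ contribute at most $\sqrt{K^{1-c_1}/m}$. The other types have total mass at most $C/B$, and each has $\varphi(\tau)\le C/B$. By Cauchy–Schwarz, they contribute at most
$$
\min\Bigl\{\frac CB,\ \sqrt{\frac Km\cdot\frac CB\Bigl(\frac CB+\frac1D\Bigr)}\Bigr\}\le C\,r(m,D).
$$
This proves the first inequality of Theorem 7.

For $m\ge K^{1-c_1/2}$, the term $\sqrt{K^{1-c_1}/m}$ is at most both $1/\log K$ and $\sqrt{K/m}/\log K$. It is therefore at most $r(m,D)$. The excess risk of empirical risk minimization is at most $2\operatorname{gap}_P(m,D)$, which gives the upper bound on $\operatorname{Risk}(m,D)$.

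**Lower bounds** We use Assouad's method. There are $K'\ge K/2$ types outside $\mathcal E$. Regard each of them as a graph. It has between $cB$ and $qB$ nodes.

Fewer than a fraction $1/q$ of its slots are bad, so all $q$ branches of its root reach depth $L$. From any other node of this tree, a non-backtracking walk of length $L$ must start toward the root. Hence the root is the only node whose type lies outside $\mathcal E$.

Let $0<\gamma\le1/4$, and let $\sigma$ assign a sign $\sigma_\tau=\pm1$ to each $\tau\notin\mathcal E$. Under $P_\sigma$, the graph is a uniformly random $\tau\notin\mathcal E$. Its root has label $1$ with probability $1/2+\gamma\sigma_\tau$, and all other nodes have label $0$. The Bayes classifier depends only on types, so it is an MPNN. Each root at which a predictor disagrees with it adds at least $2\gamma/(K'qB)$ to the excess risk.

The root of a training graph has its label revealed with probability at most $\alpha=\min\{1,D/(cB)\}$. If $\sigma$ and $\sigma'$ differ in one sign, the Kullback–Leibler divergence between the laws of the training data is therefore at most $16m\alpha\gamma^2/K'$. Take
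$$
\gamma=\tfrac18\min\bigl\{1,\sqrt{K'/(m\alpha)}\bigr\}.
$$
The divergence is then at most $1/4$. By Pinsker's inequality, the total variation distance is less than $1/2$.

For uniformly random $\sigma$, every learner thus gets each sign wrong with probability at least $1/4$. Its average excess risk is at least $\gamma/(2qB)\ge c\,r(m,D)$.

Finally, Theorem 6(b) with $n$ of order $B/L$ gives a distribution that is $m$-hard for every $m\le K^c$. So $\operatorname{Risk}(m,D)\ge1/12$ in that range. ∎
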